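# A SHORT PROOF OF STRONG CONVERGENCE FOR A DOUBLE INERTIAL EXTRAGRADIENT ALGORITHM WITH SELF-ADAPTIVE STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Yu, Peng, Shehu and Reich proved that, under suitable conditions on its parameters, a double inertial extragradient algorithm converges strongly to a common solution of a variational inequality and a fixed point problem in a Hilbert space, provided one exists. The operator is pseudomonotone and Lipschitz continuous, and its norm is weakly sequentially lower semicontinuous on the feasible set. The mapping is quasi-nonexpansive and satisfies the usual demiclosedness condition. We give a short self-contained proof of this theorem under the same hypotheses. We show that every sufficiently late step either ends near the proposed limit or approaches it by a fixed multiple of the viscosity parameter. The argument needs no preliminary bound on the iterates, no convergence lemma for real sequences, and no division into monotone and nonmonotone cases.

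**Keywords.** Variational inequality, Fixed point, Pseudomonotone mapping, Inertial method, Viscosity method, Strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A,T:H\to H$ are two mappings. We write $\mathrm{VI}(C,A)$ for the set of points $z\in C$ satisfying the variational inequality

$$\langle Az,x-z\rangle\ge 0,\quad \forall x\in C, \tag{1.1}$$

and $Fix(T)$ for the set of fixed points of $T$. The problem under study is to compute a point of

$$\Omega:=\mathrm{VI}(C,A)\cap Fix(T). \tag{1.2}$$

Long, Yu, Peng, Shehu and Reich [10] recently treated this problem by combining Tseng's extragradient step [15], Moudafi's viscosity step [12], two inertial extrapolations and Hoai's stepsize rule [9]. Their main result [10, Theorem 3.5], restated with its hypotheses as Theorem 3.5 below, says that the iterates $x_n$ converge strongly to a distinguished point $p\in\Omega$.

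Let $d_n=\|x_n-p\|$, let $\theta_n$ be the viscosity parameter, and let $\delta$ be the constant of the contraction in the viscosity step. The proof in [10] begins with a recursion showing that $\{d_n\}$ is bounded. This bound is used to derive two further recursions, of the form

$$\begin{cases} r_n\le d_n^2-d_{n+1}^2+M\theta_n,\\ d_{n+1}^2\le (1-(1-\delta)\theta_n)d_n^2+\theta_ns_n,\end{cases} \tag{1.3}$$

where $r_n$ collects the residuals and $s_n$ is an error term. The conclusion then follows in two separate cases from the lemmas of Xu [17] and Maingé [11].

The shortest earlier route we know for theorems of this kind merges the two cases by means of a lemma of Saejung and Yotkaew [13]. Tan and Qin [14, Theorem 3.1] follow it for a closely related inertial Tseng method. That route still needs the boundedness argument, both recursions in (1.3), and the sequence lemma itself. There are also general convergence theorems for strongly quasi-nonexpansive sequences of mappings [1, 2], but a proof that quotes one of them leaves the main work to the quoted theorem.

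In this paper we replace the three recursions and the sequence lemmas by one estimate for the unsquared distance. Given $\varepsilon>0$, we prove directly that

$$d_{n+1}\le\max\Big\{\varepsilon,\ d_n-\tfrac13(1-\delta)\varepsilon\,\theta_n\Big\}\quad\text{for all large } n. \tag{1.4}$$

Since $\sum\theta_n=\infty$, convergence is immediate. Along the indices where (1.4) fails, the single estimate shows that the iterates are bounded, that their residuals tend to zero, and that they lie in a closed half-space disjoint from $\Omega$. These three properties cannot hold along an infinite set.

The idea of examining only the steps at which the distance fails to decrease is due to Maingé [11] and also underlies [13]. A related level-crossing argument is applied to Halpern iterations in $\mathbb R^n$ by Barros, Guigues, Behling and Santos [3, Lemma 3.1]. Our contribution is the choice of the test (1.4) and the reduction to one estimate that it allows. The auxiliary lemmas are known in substance. We credit each one where it appears and give its proof, so that only textbook facts are assumed.

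## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Recall that bounded sequences in $H$ have weakly convergent subsequences and that closed convex sets are weakly closed.

**Lemma 2.1.** [8] *The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive, and*

$$\langle x-P_Kx,\ y-P_Kx\rangle\le0,\quad\forall x\in H,\ y\in K.$$

The next two identities are checked by expanding the squares.

**Lemma 2.2.** *For $u,y,z,p\in H$ and $\gamma\in\mathbb R$,*

$$2\langle u-z,y-p\rangle=\|u-p\|^2-\|z-p\|^2-\|u-y\|^2+\|z-y\|^2, \tag{2.1}$$

$$\|\gamma y+(1-\gamma)z\|^2=\gamma\|y\|^2+(1-\gamma)\|z\|^2-\gamma(1-\gamma)\|y-z\|^2. \tag{2.2}$$

**Definition 2.3.**

(a) $A$ is *pseudomonotone* if, for all $x,y\in H$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(b) $T$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in Fix(T)$.

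(c) $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ together imply $z\in Fix(T)$.

The following descriptions are classical. The first is Minty's lemma in the form given in [6]; for the second, see [4, 7].

**Lemma 2.4.** *If $A$ is continuous and pseudomonotone and $T$ is quasi-nonexpansive, then*

$$\mathrm{VI}(C,A)=\{z\in C:\ \langle Ax,x-z\rangle\ge0\ \ \forall x\in C\},$$

$$Fix(T)=\{z\in H:\ \|Tx-z\|^2\le\|x-z\|^2\ \ \forall x\in H\}.$$

*In particular, $\Omega$ is closed and convex.*

*Proof.* Both inclusions "$\subset$" follow from Definition 2.3. For the first reverse inclusion, replace $x$ by $z+s(x-z)$ with $0<s\le1$, divide by $s$, and let $s\to0$. For the second, take $x=z$. Finally, after $\|z\|^2$ is cancelled, each of the displayed inequalities is affine in $z$. □

The assumptions of [10] are the following.

**(C1)** $\Omega\ne\emptyset$.

**(C2)** $\|Ax-Ay\|\le L\|x-y\|$ for some $L>0$ and all $x,y\in H$.

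**(C3)** $A$ is pseudomonotone, and $\|Az\|\le\liminf_{n\to\infty}\|Ay_n\|$ whenever $\{y_n\}\subset C$ and $y_n\rightharpoonup z$.

**(C4)** $f:H\to H$ is a contraction with constant $\delta\in[0,1)$, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero.

Under these assumptions $P_\Omega f$ is a well-defined contraction, so it has a unique fixed point $p$. By Lemma 2.1,

$$\langle f(p)-p,\ z-p\rangle\le0,\quad\forall z\in\Omega. \tag{2.3}$$

## 3. Main Results

We first recall the algorithm of [10].

**Algorithm 1.**

**Step 1.** Choose $x_0,x_1\in H$, $\lambda_1>0$, $0<\eta_1<\eta_0<1$, a summable positive sequence $\{\xi_n\}$, and sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\theta_n\}$ in $[0,1]$. Perform Steps 2–5 for $n=1,2,\dots$.

**Step 2.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $u_n=x_n+\beta_n(x_n-x_{n-1})$.

**Step 3.** Put $y_n=P_C(u_n-\lambda_nAu_n)$ and $z_n=y_n-\lambda_n(Ay_n-Au_n)$.

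**Step 4.** Put $t_n=\gamma_nTz_n+(1-\gamma_n)z_n$ and $x_{n+1}=\theta_nf(w_n)+(1-\theta_n)t_n$.

**Step 5.** Put

$$\lambda_{n+1}=\begin{cases}\dfrac{\eta_1\|y_n-u_n\|}{\|Ay_n-Au_n\|},&\text{if }\lambda_n\|Ay_n-Au_n\|>\eta_0\|y_n-u_n\|,\\[2mm] (1+\xi_n)\lambda_n,&\text{otherwise.}\end{cases} \tag{3.1}$$

**Remark 3.1.** In [10] the initial stepsize is called $\lambda_0$, and a number $\sigma\in(\eta_0,1)$ is also chosen. We omit $\sigma$ because it does not enter the iteration.

The first lemma contains what we need from Hoai's analysis of the stepsizes [9, Lemma 3.2]. We prove it by counting the reductions.

**Lemma 3.2.** *Assume (C2). Then $\lambda_n\ge\lambda^*:=\min\{\lambda_1,\eta_1/L\}$ for all $n$, and*

$$\|z_n-y_n\|\le\eta_0\|u_n-y_n\|\quad\text{for all large }n. \tag{3.2}$$

*Proof.* The first branch of (3.1) gives $\eta_1/L\le\lambda_{n+1}\le(\eta_1/\eta_0)\lambda_n$, and the second gives $\lambda_n\le\lambda_{n+1}\le e^{\xi_n}\lambda_n$. Hence, if the first branch is taken $k$ times before step $n$, then

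$$0<\lambda^*\le\lambda_n\le\lambda_1(\eta_1/\eta_0)^k\exp\Big(\sum_{j=1}^\infty\xi_j\Big).$$

This bounds $k$ independently of $n$. So the second branch is taken for all large $n$, which is (3.2). □

The next proof uses Vuong's device of moving the test point in the direction $Ay_n$; see [16] and also [5, 10]. Choosing the shortest admissible move avoids the usual auxiliary sequences of tolerances and indices.

**Lemma 3.3.** *Assume (C2) and (C3). Let $\{y_n\}$ be any sequence in $C$ such that $y_n\rightharpoonup z$ and $\limsup_{n\to\infty}\langle Ay_n,y_n-x\rangle\le0$ for every $x\in C$. Then $z\in\mathrm{VI}(C,A)$.*

*Proof.* We have $z\in C$, so there is nothing to prove if $Az=0$. Otherwise (C3) gives $\|Ay_n\|\ge\|Az\|/2>0$ for large $n$. Fix $x\in C$ and, for such $n$, put

$$h_n=\max\{\langle Ay_n,y_n-x\rangle,0\}\,\frac{Ay_n}{\|Ay_n\|^2}.$$

Then $h_n\to0$ and $\langle Ay_n,x+h_n-y_n\rangle\ge0$. By pseudomonotonicity,

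$$\langle A(x+h_n),\ x+h_n-y_n\rangle\ge0.$$

The first factor converges strongly and the second weakly, so $\langle Ax,x-z\rangle\ge0$. Now apply Lemma 2.4. □

The third lemma is Tseng's inequality [15], used for pseudomonotone operators in [5], combined with the averaging step.

**Lemma 3.4.** *Assume (C1)–(C4). The sequences of Algorithm 1 satisfy*

$$\lambda_n\langle Ay_n,y_n-x\rangle\le\langle u_n-z_n,y_n-x\rangle,\quad\forall x\in C, \tag{3.3}$$

*and, for all large $n$,*

$$(1-\eta_0^2)\|u_n-y_n\|^2+\gamma_n(1-\gamma_n)\|z_n-Tz_n\|^2\le\|u_n-p\|^2-\|t_n-p\|^2. \tag{3.4}$$

*Proof.* Since $(u_n-\lambda_nAu_n)-y_n=u_n-z_n-\lambda_nAy_n$, Lemma 2.1 gives (3.3). For $x=p$, the left side of (3.3) is nonnegative by Lemma 2.4. Thus (2.1) and (3.2) yield, for large $n$,

$$(1-\eta_0^2)\|u_n-y_n\|^2\le\|u_n-p\|^2-\|z_n-p\|^2.$$

From (2.2) and $\|Tz_n-p\|\le\|z_n-p\|$ we get

$$\gamma_n(1-\gamma_n)\|z_n-Tz_n\|^2\le\|z_n-p\|^2-\|t_n-p\|^2.$$

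The sum of these two inequalities is (3.4). □

**Theorem 3.5.** [10, Theorem 3.5] *Assume (C1)–(C4), and suppose that in Algorithm 1*

$$\theta_n\to0,\qquad\sum_{n=1}^\infty\theta_n=\infty,\qquad\liminf_{n\to\infty}\gamma_n(1-\gamma_n)>0,$$

$$\frac{\alpha_n}{\theta_n}\|x_n-x_{n-1}\|\to0,\qquad\frac{\beta_n}{\theta_n}\|x_n-x_{n-1}\|\to0$$

*(so that, implicitly, $\theta_n>0$ for large $n$). Then $\{x_n\}$ converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof.* Write $d_n=\|x_n-p\|$. Fix $\varepsilon>0$ and put $c=(1-\delta)\varepsilon/3$. It suffices to find $N$ such that

$$d_{n+1}\le\max\{\varepsilon,\ d_n-c\theta_n\},\quad\forall n\ge N. \tag{3.5}$$

Indeed, induction then gives $d_{n+1}\le\max\{\varepsilon,\ d_N-c\sum_{k=N}^n\theta_k\}$, and the right side equals $\varepsilon$ for large $n$.

Suppose that there is no such $N$. Then there is an infinite set $J$ of indices $n$ with

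$$d_{n+1}>\varepsilon\quad\text{and}\quad d_n<d_{n+1}+c\theta_n. \tag{3.6}$$

From now on $n\in J$, and all limits are taken along $J$. After discarding finitely many indices, we may assume that $\theta_n>0$, that (3.2) and (3.4) hold, and that

$$\theta_n\|w_n-x_n\|+\|u_n-x_n\|\le c\theta_n. \tag{3.7}$$

**Step 1: The estimate.** Put

$$g_n=\|u_n-p\|-\|t_n-p\|,\qquad b_n=\frac{\langle f(p)-p,\ x_{n+1}-p\rangle}{d_{n+1}}.$$

Then $g_n\ge0$ by (3.4), and $b_n\le\|f(p)-p\|$. Take the inner product of

$$x_{n+1}-p=\theta_n(f(w_n)-f(p))+(1-\theta_n)(t_n-p)+\theta_n(f(p)-p)$$

with the unit vector $(x_{n+1}-p)/d_{n+1}$. Using the Cauchy–Schwarz inequality, then (3.7), and then (3.6), we obtain

$$\begin{aligned}
d_{n+1}&\le\theta_n\delta\|w_n-p\|+(1-\theta_n)(\|u_n-p\|-g_n)+\theta_nb_n\\
&\le(1-(1-\delta)\theta_n)\,d_n+c\theta_n-(1-\theta_n)g_n+\theta_nb_n\\
&\le(1-(1-\delta)\theta_n)\,d_{n+1}+2c\theta_n-(1-\theta_n)g_n+\theta_nb_n.
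\end{aligned}$$

That is,

$$(1-\delta)\,d_{n+1}+\frac{1-\theta_n}{\theta_n}\,g_n\le2c+b_n. \tag{3.8}$$

The right side is bounded above, so $d_{n+1}$ is bounded on $J$ and $g_n\to0$. The left side exceeds $(1-\delta)\varepsilon=3c$, so $b_n>c$, and therefore

$$\langle f(p)-p,\ x_{n+1}-p\rangle>c\varepsilon. \tag{3.9}$$

**Step 2: Passage to the limit.** By (3.6) and (3.7), $x_n$, $u_n$ and $w_n$ are bounded on $J$. Hence so are $f(w_n)$ and, since $g_n\ge0$, $t_n$. The right side of (3.4) is at most $2g_n\|u_n-p\|$, which tends to zero. Thus $u_n-y_n\to0$ and $z_n-Tz_n\to0$. It follows that $z_n-y_n\to0$, by (3.2), and that

$$x_{n+1}-z_n=\theta_n(f(w_n)-t_n)+\gamma_n(Tz_n-z_n)\to0.$$

Passing to an infinite subset of $J$, we may therefore assume that $u_n$, $y_n$, $z_n$ and $x_{n+1}$ converge weakly to the same point $z$.

Demiclosedness gives $z\in Fix(T)$. For each $x\in C$, (3.3) and Lemma 3.2 give

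$$\langle Ay_n,y_n-x\rangle\le\frac{1}{\lambda^*}\|u_n-z_n\|\,\|y_n-x\|\to0,$$

so $z\in\mathrm{VI}(C,A)$ by Lemma 3.3. Thus $z\in\Omega$. But (3.9) implies $\langle f(p)-p,z-p\rangle\ge c\varepsilon>0$, which contradicts (2.3). □

**Remark 3.6.** The inertial terms enter the proof only through (3.7). Consequently, with the other hypotheses unchanged, Theorem 3.5 holds for arbitrary points $w_n,u_n\in H$ such that $\|w_n-x_n\|\to0$ and $\|u_n-x_n\|/\theta_n\to0$. In particular, the condition on $\alpha_n$ can be weakened to $\alpha_n\|x_n-x_{n-1}\|\to0$.

## 4. Concluding Remarks

We have proved the strong convergence theorem of [10] under its original hypotheses. The algorithm is unchanged, so we refer to [10, Section 4] for numerical experiments. Table 1 compares the present argument with the two earlier ones described in the introduction.

TABLE 1. Ingredients used after Tseng's inequality has been established

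| | Long et al. [10] | Tan and Qin [14] (related algorithm) | This paper |
|---|---|---|---|
| Separate proof that $\{x_n\}$ is bounded | yes | yes | no |
| Recursive estimates of $\Vert x_{n+1}-p\Vert$ | three | three | one |
| Quoted lemmas on real sequences | Xu; Maingé | Saejung–Yotkaew | none |
| Cases in the limit argument | two | one | one |

The authors of [10] propose removing both conditions on the inertial parameters. Remark 3.6 weakens the condition on $\alpha_n$ but removes neither, and we do not settle that question here.

## References

[1] K. Aoyama. Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901, 2017.

[2] K. Aoyama and F. Kohsaka. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory and Applications*, 2014:Article ID 17, 2014.

[3] P. Barros, V. Guigues, R. Behling, and L.-R. Santos. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, 2026.

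[4] H. H. Bauschke and P. L. Combettes. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Mathematics of Operations Research*, 26:248-264, 2001.

[5] R. I. Boţ, E. R. Csetnek, and P. T. Vuong. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *European Journal of Operational Research*, 287:49-60, 2020.

[6] R. W. Cottle and J. C. Yao. Pseudo-monotone complementarity problems in Hilbert space. *Journal of Optimization Theory and Applications*, 75:281-295, 1992.

[7] W. G. Dotson, Jr. Fixed points of quasi-nonexpansive mappings. *Journal of the Australian Mathematical Society*, 13:167-170, 1972.

[8] K. Goebel and S. Reich. *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*. Marcel Dekker, New York, 1984.

[9] P. T. Hoai. A new proximal gradient method for solving mixed variational inequality problems with a novel explicit stepsize and applications. *Mathematics and Computers in Simulation*, 229:594-610, 2025.

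[10] X. J. Long, S. J. Yu, Z. Y. Peng, Y. Shehu, and S. Reich. A double inertial extragradient algorithm with self-adaptive stepsizes for solving variational inequalities and fixed point problems. *Fixed Point Methods and Optimization*, 3:60-75, 2026.

[11] P. E. Maingé. A hybrid extragradient-viscosity method for monotone operators and fixed point problems. *SIAM Journal on Control and Optimization*, 47:1499-1515, 2008.

[12] A. Moudafi. Viscosity approximation methods for fixed-points problems. *Journal of Mathematical Analysis and Applications*, 241:46-55, 2000.

[13] S. Saejung and P. Yotkaew. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Analysis*, 75:742-750, 2012.

[14] B. Tan and X. Qin. Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems. arXiv:2007.11761, 2020.

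[15] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431-446, 2000.

[16] P. T. Vuong. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *Journal of Optimization Theory and Applications*, 176:399-409, 2018.

[17] H. K. Xu. Iterative algorithms for nonlinear operators. *Journal of the London Mathematical Society*, 66:240-256, 2002.
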